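# Approximating the Pareto Front of Time-Dependent Vehicle Routing in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give polynomial-time approximation schemes for multi-objective vehicle routing in which every directed link has its own time-dependent costs. The number of objectives is fixed. Travel times satisfy FIFO, costs grow at most like a fixed power of time, and every cost is within a fixed factor of distance in the plane. Suppose that the fleet is unlimited and that the end of the horizon is at most a fixed multiple of its start. We then compute a $(1+\epsilon)$-approximate Pareto set for total route duration, total link costs and collected profits, with free departure times, service times, arbitrary time windows and arbitrary capacity. Closing times and the horizon may be exceeded by a factor $1+\epsilon$. The same holds for the capacity, except that it is met exactly for unit demands. A second scheme treats a limited fleet of any size. Without windows and service times, with unit demands, and with nondecreasing costs other than travel time, it approximates the min-max Pareto front from any starting time and violates no constraint. This case includes the time-dependent asymmetric traveling salesman problem.

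*Key words:* multi-objective optimization; time-dependent costs; vehicle routing; approximation scheme; dynamic programming

## 1. Introduction

A routing plan is judged by several criteria, such as working hours, fuel and the demand that is served. These criteria depend on when each road is used. They also depend on the direction, since the morning peak slows traffic into a city more than traffic out of it. A planner therefore wants a short list of plans that covers all efficient trade-offs, with a guarantee on its quality.

Dabia, Talbi, Van Woensel and de Kok (2011) proposed to obtain such a list by trimming the states of a dynamic program. They assumed that vehicles do not overtake each other (FIFO) and that costs satisfy $c(\alpha t)\le\alpha c(t)$. They tested the method on a capacitated routing problem in the plane with time windows and speeds between 30 and 70 km/h.

Their analysis does not give a guarantee for routing. It keeps one partial solution per box of objective values and then appends the next customer of an optimal solution, whom the retained solution may already have served. Indeed, no fully polynomial scheme exists for such problems unless P = NP (Section 6). It has remained unclear whether their assumptions lead to any approximation scheme for routing.

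This paper shows that they do, provided that speeds are bounded above and below. The contributions are as follows. Throughout, the number of objectives is fixed and Assumptions 1–3 of Section 3 hold.

- **Unlimited fleet (Theorem 1).** On a horizon $[t_0,B]$ with $B/t_0$ bounded, we approximate the Pareto front of the time-dependent vehicle routing problem with time windows. The objectives are total duration, total link costs and profits. Closing times, the horizon and non-unit loads are relaxed by a factor $1+\epsilon$.
- **Limited fleet (Theorem 2).** With the same relaxations and no extra vehicle, we approximate the makespan and the profits. Each route cost is matched up to $\epsilon$ times the makespan. The bound on $B/t_0$ can be dropped if there are no closing times or service times and the costs other than travel time are nondecreasing.
- **No relaxation (Corollary 1).** In the latter case, with unit demands and no windows, we obtain a true approximation scheme for the min-max Pareto front, for one vehicle or any number of them.

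Three obstacles separate these results from classical geometric schemes. A link cannot be reversed, so tours cannot be patched at the boundary of a square. A link has its own speed, so it cannot be entered halfway. Finally, a delay changes all later costs, so every vehicle must be kept close to its timetable. We deal with the first two by a dynamic program that trims boundary flows and pays for the discrepancy. We deal with the third by distributing pieces of routes so that every vehicle is balanced over every period of the day.

Section 2 reviews related work and Section 3 gives the model. Section 4 develops the dynamic program. Section 5 derives the approximation and its guarantees. Section 6 discusses their scope, and Section 7 concludes. All proofs are in the Appendix.

## 2. Literature Review

Time-dependent vehicle routing was formulated by Malandraki and Daskin (1992), and the usual FIFO speed model is due to Ichoua et al. (2003). Dabia et al. (2013) minimize total duration with free departure times by branch and price. Adamo et al. (2024) survey the field, and Blauth et al. (2022) and Rascoussier et al. (2026) describe recent solvers.

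Worst-case guarantees are scarce. Hansknecht et al. (2018) show that the general time-dependent traveling salesman problem has no constant approximation ratio unless P = NP. If the travel time of each link varies by a bounded factor, they obtain that factor times the ratio of a static algorithm. Fomin and Lingas (2002) give a $(2+\epsilon)$-approximation for time-dependent orienteering with a bounded ratio of travel times. We know of no earlier approximation scheme for link-specific time-dependent speeds, even with one vehicle and one objective.

For static Euclidean costs, Arora (1998) and Mitchell (1999) gave schemes for one tour. Monroe and Mount (2021) treat the min-max problem for a fixed number of vehicles and ask about an arbitrary number. For unit demands and arbitrary capacity in the plane, Das and Mathieu (2015) gave a quasi-polynomial scheme, and Sitters (2025) reduced the running time to $n^{O(\log\log n)}$. Khachay and Ogorodnikov (2018) allow time windows, with restrictions on their number and on the capacity. Ren and Salavatipour (2024) give a quasi-polynomial scheme for one vehicle with deadlines in doubling metrics.

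Sitters (2025) is the closest work in method. The idea of reducing a large fleet to a few families of paths with common endpoints is his, and Sitters (2021) cuts a single tour into a fixed number of time segments. We also use the following known tools:

- the shifted dissection and portals of Arora (1998);
- the rank argument for connectivity of Bodlaender et al. (2015);
- the ring decomposition of Adamaszek et al. (2010);
- the approximate Pareto sets of Papadimitriou and Yannakakis (2000).

Lemma 1 is a discrete form of the classical entropy estimate for functions of bounded variation. The trimming of Dabia et al. (2011) is used to combine independent subproblems.

## 3. Definitions, Variables and Background

The *sites* are a depot $o$ and $n$ customers, located at distinct rational points of the plane. We measure the distance $|uv|$ in the maximum norm and write $|v|=|ov|$. Using the Euclidean norm only changes the constant $\lambda$ below.

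Every ordered pair $(u,v)$ of distinct sites is a *link* of length $|uv|$. Entering it at time $t\ge t_0\ge0$ incurs costs $c^{uv}_1(t),\dots,c^{uv}_k(t)$, where $c_1^{uv}$ is the travel time. These functions are piecewise linear with rational data. Each customer is mandatory or optional. Table 1 lists the remaining data, which are nonnegative and rational, except that $b_v=\infty$ is allowed.

**Table 1.** Notation.

| Variable | Description |
|---|---|
| $[t_0,B]$ | Planning horizon |
| $[a_v,b_v]$ | Window in which service at $v$ must start |
| $s_v$, $d_v$ | Service time and demand of $v$ |
| $p_1(v),\dots,p_h(v)$ | Profits for serving $v$ |
| $Q$ | Vehicle capacity, an integer if all $d_v=1$ |

**Assumption 1 (FIFO).** For every link, $t+c_1^{uv}(t)$ is nondecreasing.

**Assumption 2 (Growth).** For a constant $\theta>0$, we have $c_r^{uv}(\alpha t)\le\alpha^\theta c_r^{uv}(t)$ for all links, all $r$, all $\alpha\ge1$ and all $t\ge t_0$.

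**Assumption 3 (Bounded speeds).** For a constant $\lambda\geq1$, and in suitable units for each objective, we have $|uv|\le c_r^{uv}(t)\le\lambda|uv|$ for all links, all $r$ and all $t\ge t_0$.

Dabia et al. (2011) use Assumptions 1 and 2 with $\theta=1$. They also require $c_2,\dots,c_k$ to be nondecreasing, which we need only where we say so. Neither symmetry nor a triangle inequality is assumed for the costs.

**Definition 1 (Routes and plans).** A *route* is a sequence of *steps*, each a link traversal or a service, that starts and ends at $o$. Each step has a start time no earlier than the end of the previous step. Thus a vehicle may wait, and it may pass a site without serving it. The *duration* of a route is its return time minus its departure time. A *plan* is a set of routes that serves every mandatory customer once and every optional customer at most once.

For a plan $P$, let $f_0(P)$ be its total duration, $f_r(P)$ its total link cost of type $r\geq1$, and $\pi_i(P)$ its total profit of type $i$.

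**Definition 2 (Feasibility).** A plan is *feasible* if all routes lie within $[t_0,B]$, all services start within their windows, and all loads are at most $Q$. It is *$\epsilon$-feasible* if this holds after multiplying $B$, all $b_v$ and $Q$ by $1+\epsilon$. When all demands equal one, $Q$ is not multiplied.

We assume $0<\epsilon\le1$. Customers with $b_v<t_0$ cannot be served and are never considered for service. Running times are polynomial in the input size for fixed $k,h,\lambda,\theta,\epsilon$ and, where it occurs, fixed $\rho\ge 1$.

**Definition 3 (Transport norm).** Let $[u]$ be a unit mass at the point $u$. For a link put $\partial(u,v)=[u]-[v]$, and extend $\partial$ additively to multisets of links. For a finite integer combination $\nu$ of unit masses with total mass zero, $\|\nu\|$ is the minimum length of a perfect matching between its positive and negative units.

This norm satisfies the triangle inequality and can be computed by minimum cost flow.

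## 4. A Dynamic Programming Formulation for Bundles of Walks

We first solve a static problem that has no constraints on individual vehicles.

**Definition 4 (Bundle problem).** The sites lie in a half-open square of side $L$. There is a fixed number $q$ of *bundles*. Bundle $i$ has end sites $y_i,z_i$, a multiplicity $1\le K_i\le n$, and link weights $0\le w_{i,r}(u,v)\le\lambda|uv|$ for $r\le k$.

There is also a fixed set of *labels* that contains $1,\dots,q$. Each site has some allowed labels. Each allowed pair of a site and a label has a *score*, which is a vector of fixed dimension with polynomially bounded nonnegative integer entries.

A *solution* gives each site an allowed label and gives bundle $i$ exactly $K_i$ walks from $y_i$ to $z_i$. Every site labeled $i\le q$ must lie on a walk of bundle $i$. The score of the solution is the sum of the scores of its labels.

Set $N=2(n+1)^2$, and let $M=2^H$ be the least power of two with $M\ge N$. Scale and translate so that $L=M$ and the sites lie in $[0,M)^2$. Then shift all sites by $(s,s)$, where $s\in\{0,\dots,M-1\}$.

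Starting from the root cell $[0,2M)^2$, split cells into four equal half-open squares, down to a depth at which no cell contains two sites. Empty cells are discarded, so there are polynomially many cells.

Let $C\ge2$ be an integer constant and put $m=C(H+1)$. The only *portal* of a leaf is its site. Any other cell $Z$, of side $D$, has two kinds of portals:

- *boundary portals* $x_1,\dots,x_{4m}$, spaced $D/m$ apart around its boundary;
- *inner portals*, the centers of its $C^4$ subsquares of side $D/C^2$.

For a site $u\in Z$, let $\hat u$ be the center of its subsquare.

A *signature* of $Z$ is the sum of two parts. The first is an integer combination of inner portals with coefficients in $[-N,N]$. The second has the form

$$\kappa\sum_{j<4m}g_j[x_j]+g_{4m}[x_{4m}],\qquad 1\le\kappa\le N,\quad \sum_{j<4m}|g_j|\le5m,\quad |g_{4m}|\le 2N, \tag{1}$$

with integer $\kappa$ and $g_j$.

**Lemma 1.** *A cell has polynomially many signatures. If $\nu=\sum_j\nu_j[x_j]$ is integral and $\sum_j|\nu_j|\le K\le N$, then some $\tilde\nu$ of the form (1) has the same total mass and satisfies $\|\nu-\tilde\nu\|\le4KD/m$.*

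**Definition 5 (Sketch).** Put $\beta_i=K_i([y_i]-[z_i])$. A *sketch* gives each site an allowed label. For each bundle $i$ and each non-leaf cell $Z$, it also chooses:

- a multiset $X_Z$ of at most $N$ links with both ends in $Z$;
- a set of *connectors*, each joining two portals of $Z$ or its children;
- a signature $\nu_Z$, which is zero at the root.

At a leaf, $\nu_Z$ is the restriction of $-\beta_i$ to its site. Let $\hat X_Z$ arise from $X_Z$ by replacing each $(u,v)$ with $(\hat u,\hat v)$. The *charge* at $Z$ is

$$\frac{|X_Z|D}{C^2}+\text{(length of the connectors at }Z)+\Big\|\sum_{Z'\text{ child of }Z}\nu_{Z'}+\partial\hat X_Z-\nu_Z\Big\|. \tag{2}$$

The expression inside the norm must have total mass zero. Let $\Phi_i$ be the sum of the charges of bundle $i$, and let $X_i$ be the multiset of all its links.

The *graph* of a sketch uses a separate node for each triple of a bundle, a cell and a portal of that cell, and one extra node $*$. Its edges are the connectors, the pairs in the sets $\hat X_Z$, and, for each $i$, an edge from $*$ to the leaf node of $y_i$. Its vertices are the ends of these edges and, for each $i$, the leaf nodes of $z_i$ and of the sites labeled $i$. The sketch is *connected* if this graph is connected.

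The next two lemmas show that sketches and solutions are nearly interchangeable.

**Lemma 2.** *A connected sketch can be converted in polynomial time into a solution with the same labels in which bundle $i$ has $r$-th weight at most $w_{i,r}(X_i)+3\lambda\Phi_i$.*

**Lemma 3.** *Consider a solution in which each bundle $i$ has at most $N$ links and total length at most $K_iL$. For some shift there is a connected sketch with the same labels such that, for all $i$, $X_i$ is a submultiset of the links of bundle $i$ and $\Phi_i\le650\,qK_iL/C$.*

Round all link weights and all terms of the charges up to multiples of $L/\mathrm{poly}$, where poly is any chosen polynomial in the input size. The *totals* of a sketch are its score and its rounded weights and charges, summed per bundle.

**Lemma 4.** *For a given shift, a dynamic program finds in polynomial time one connected sketch for each attainable vector of totals whose weights and charges are at most $2\lambda nL$.*

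**Proposition 1.** *For fixed $0<\delta\le1$, one can compute in polynomial time a list of solutions with the following property. For every solution in which each bundle $i$ has length at most $K_iL$, some listed solution has the same score, and each weight of its bundle $i$ is larger by at most $\delta K_iL$.*

## 5. Approximation Based on Dynamic Programming

### 5.1. Setting up the approximation

Under Assumption 1, Dijkstra's algorithm finds fastest paths. Fix a fastest path from $o$, leaving at $t_0$, to each site. An *opening* follows one of these paths to a site $u$ and then immediately traverses a link $(u,v)$. It serves nobody.

**Definition 6 (Regular route).** Let $0<L\le T$ and $\eta>0$. A route is *$(T,L,\eta)$-regular* if:

- it serves some customer, has length at most $L$ and returns by time $T$;
- apart from a possible opening, all its steps start at time $\eta T$ or later.

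The algorithm cuts regular routes into a bounded number of segments and groups similar routes into classes. The $j$-th segments of one class form a bundle, whose costs are frozen at a single time. Proposition 1 supplies new walks for all bundles. These walks are cut into small pieces and handed out to the vehicles with the next lemma.

**Lemma 5.** *Suppose that each of $J$ rows contains $K$ vectors of fixed dimension and Euclidean norm at most $\sigma$. In polynomial time, the vectors of each row can be assigned bijectively to $K$ vehicles so that the following holds. Over any interval of consecutive rows, the sum received by each vehicle is within $O(\sigma J^{2/3})$ of the mean over the vehicles.*

**Proposition 2.** *Let Assumptions 1–3 hold, and fix $\epsilon$ and $\eta$. Given $L\le T$, one can compute in polynomial time a list of plans with the following property. Let $P$ consist of $K$ routes that are $(T,L,\eta)$-regular and respect $t_0$, the windows and the capacity. Then some listed plan $P'$ has $K$ routes, matched to those of $P$, such that:*

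*(a) each link cost total of each route exceeds that of its partner by at most $\epsilon L$;*

*(b) each route leaves no earlier than $t_0$ and returns at most $\epsilon T$ later than its partner, and each service starts in $[a_v,b_v+\epsilon T]$;*

*(c) loads are at most $(1+\epsilon)Q$, and at most $Q$ for unit demands;*

*(d) $\pi_i(P')\ge(1-\epsilon)\pi_i(P)$ for all $i$;*

*(e) if no route of $P$ has an opening, then $f_0(P')\le(1+\epsilon)f_0(P)+\epsilon KL$.*

*The same holds if some sites are declared to be transit points that may not be served.*

### 5.2. Worst case performance

The errors in Proposition 2 are additive. Splitting the customers into rings around the depot makes them multiplicative.

**Theorem 1 (Unlimited fleet).** *Let Assumptions 1–3 hold, and let $B\le\rho t_0$ for a fixed $\rho$. A deterministic polynomial-time algorithm computes a list of $\epsilon$-feasible plans such that, for every feasible plan $P$, some listed plan $P'$ satisfies*

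$$f_r(P')\le(1+\epsilon)f_r(P)\quad(0\le r\le k),\qquad \pi_i(P')\ge(1-\epsilon)\pi_i(P)\quad(1\le i\le h).$$

The *makespan* of a plan is its last return time.

**Theorem 2 (Limited fleet).** *Let Assumptions 1–3 hold, together with one of the following conditions:*

*(i) $B\le\rho t_0$ for a fixed $\rho$;*

*(ii) $b_v=\infty$ and $s_v=0$ for all $v$, and $c_2,\dots,c_k$ are nondecreasing in time.*

*A deterministic polynomial-time algorithm computes a list of $\epsilon$-feasible plans with the following property. For every feasible plan $P$ with $K$ routes and makespan $T$, some listed plan has at most $K$ routes, makespan at most $(1+\epsilon)T$, and profits at least $(1-\epsilon)\pi_i(P)$. Its routes can be matched to distinct routes of $P$ so that each link cost total is larger by at most $\epsilon T$.*

**Corollary 1.** *Let Assumptions 1–3 hold with $c_2,\dots,c_k$ nondecreasing. Suppose that demands are unit and that there are no windows, service times or horizon bound. For any $t_0\ge0$, and any fleet size and capacity given in the input, one can compute in polynomial time a list of feasible plans that covers every feasible plan:*

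- *within a factor $1+\epsilon$ in the time from $t_0$ to the last return;*
- *within a factor $1+\epsilon$ in the largest route cost of each type $r\ge2$;*
- *within a factor $1-\epsilon$ in each profit.*

With one vehicle, $Q=n$ and all customers mandatory, this is an approximation scheme for the multi-objective time-dependent traveling salesman problem under the stated assumptions.

## 6. Scope of the Results

The degree of our polynomials grows very quickly with $1/\epsilon$, and we report no experiments.

**The horizon condition.** The condition $B\le\rho t_0$ holds with $\rho=4$ for a day from 6:00 to 22:00. It also covers a horizon $[0,B]$ on which each $\ln c_r^{uv}$ increases at rate at most $\kappa/B$, for a constant $\kappa$. Add $B$ to all times and keep the costs constant after $2B$. Assumption 2 then holds with $\theta=2\kappa$, we have $\rho=2$, and lateness is at most $2\epsilon B$.

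**What cannot be improved.** The following limits hold unless P = NP.

- There is no fully polynomial scheme. Hamiltonicity of grid graphs is NP-complete (Itai et al. 1982), and the map $(x,y)\mapsto(x+y,x-y)$ turns it into a static instance with $\lambda=1$ and small integer costs.
- Assumption 3 cannot be dropped, since the static problem with costs one and two has no approximation scheme (Papadimitriou and Yannakakis 1993).
- General demands require the relaxation of $Q$, since bin packing is a special case.

**Relation to earlier models.** Static Euclidean routing with unit demands, studied by Sitters (2025), is a special case of Theorem 1. The test problem of Dabia et al. (2011) lets one vehicle make several consecutive tours. In our model each vehicle is loaded once, so that variant is not covered.

## 7. Conclusions

FIFO and a growth bound on costs do lead to approximation schemes for multi-objective time-dependent routing in the plane, once speeds are bounded. Trimming must then keep track of boundary flows and connectivity as well as objective values. Under the stated horizon condition and relaxations, the guarantees extend to arbitrary fleets, capacities and time windows. We leave open multiple trips per vehicle, a multiplicative guarantee on total cost for a limited fleet, and whether Assumption 2 is necessary.

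## Appendix. Proofs

**Proof of Lemma 1.** There are at most $2^{4m}\binom{9m}{4m}\le2^{13m}=(2M)^{13C}$ choices for $(g_j)_{j<4m}$. The other parameters are constant in number and polynomially bounded. This proves the first claim.

For the second, let $\kappa=\max(1,\lceil K/m\rceil)$ and $S_j=\nu_1+\dots+\nu_j$. Define $\tilde\nu$ by its prefix sums:

$$\tilde S_j=\kappa\lfloor S_j/\kappa\rfloor\quad(j<4m),\qquad \tilde S_{4m}=S_{4m}.$$

For $j<4m$ we have $|g_j|\le|\nu_j|/\kappa+1$, so these terms sum to at most $5m$. Also $|g_{4m}|\le|\nu_{4m}|+\kappa\le2N$. Finally,

$$\nu-\tilde\nu=\sum_{j<4m}(S_j-\tilde S_j)\big([x_j]-[x_{j+1}]\big),\qquad 0\le S_j-\tilde S_j\le \kappa-1\le K/m.$$

The norm is therefore at most $4m\cdot(K/m)\cdot(D/m)$. ∎

**Proof of Lemma 2.** Fix a bundle $i$, and identify each site with its leaf node. The part of the graph that belongs to this bundle is connected, since $*$ is joined to it by a single edge.

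Replace each edge $(\hat u,\hat v)$ by the link $(u,v)$ and the two segments $u\hat u$ and $v\hat v$. These two segments have total length at most $D/C^2$. Hence all segments and connectors together have length at most $\Phi_i$.

For each component formed by segments and connectors, double its edges and shortcut an Euler tour to a directed cycle through its sites. These cycles have total length at most $2\Phi_i$. Together with $X_i$ they form a weakly connected multigraph that contains $y_i$, $z_i$ and all sites labeled $i$.

Summed over all non-leaf cells, the expressions inside the norm in (2) telescope to $\sum_Z\partial\hat X_Z-\beta_i$. Moving the portals back to the sites gives $\|\partial X_i-\beta_i\|\le\Phi_i$. Add the links of an optimal matching, directed from negative to positive units. Their ends already belong to the multigraph, which now has boundary exactly $\beta_i$.

Add $K_i$ auxiliary arcs from $z_i$ to $y_i$, take an Euler circuit, and delete those arcs. This leaves $K_i$ walks. The added links have length at most $3\Phi_i$, and hence weight at most $3\lambda\Phi_i$. ∎

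**Proof of Lemma 3.** Fix a bundle $i$. For each of its links $e$, put $\ell_e=|e|+1$. Then $\sum_e\ell_e\le2K_iM$.

Say that $e$ *leaves* a cell $Z$ if exactly one of its ends, $u$, lies in $Z$. Say that $e$ is *long* for a cell of side $D$ if $D\le C\ell_e$, and *short* otherwise. If $e$ leaves $Z$, its *anchor* in $Z$ is:

- $u$ itself, if $Z$ is a leaf;
- otherwise $\hat u$, if $e$ is long;
- otherwise the boundary portal nearest to $u$.

The anchor is within $\Delta_Z(e)$ of $u$, where $\Delta_Z(e)=D/C^2$ for long links and $\Delta_Z(e)=\ell_e+D/m$ for short links.

The *owner* of $e$ is the smallest cell that contains both its ends. If $e$ is long for its owner $Z$, put $e$ in $X_Z$ and set $\Delta(e)=D/C^2$. Otherwise omit $e$ and set $\Delta(e)=|e|$. Define

$$\mathrm{err}(e)=\Delta(e)+\sum_{Z:\ e\text{ leaves }Z}\Delta_Z(e).$$

*Connectors.* For each end $u$ of $e$, join its anchors in successive cells, from the leaf up to the child of the owner. If $e$ is kept, join the last anchor to $\hat u$ in the owner. If $e$ is omitted, join the two last anchors to each other. These connectors have total length at most $2\,\mathrm{err}(e)$. The edges created for $e$ form a path between the leaves of its ends. Since the bundle is connected, so is the sketch.

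*Signatures.* Let $E_Z$ be the multiset of links of the bundle with both ends in $Z$. Since the bundle has boundary $\beta_i$,

$$\mu_Z:=\partial E_Z-\beta_i|_Z=-\sum_{e\text{ leaves }Z}(\partial e)|_Z .$$

At the leaves and the root, $\mu_Z$ is the prescribed signature. In any other cell, move each unit on the right-hand side to its anchor. Then apply Lemma 1 to the boundary part, with $K$ the number of short links that leave $Z$. This gives a signature with

$$\|\mu_Z-\nu_Z\|\le5\sum_{e\text{ leaves }Z}\Delta_Z(e).$$

Now $\mu_Z$ is the sum of the $\mu_{Z'}$ over the children of $Z$ and the boundaries of the links owned by $Z$. So the norm in (2) is at most the sum of the errors $\|\mu-\nu\|$ at $Z$ and at its children, plus $\Delta(e)$ for each link owned by $Z$. Summing the three terms of (2) over all cells gives $\Phi_i\le(1+2+10)\sum_e\mathrm{err}(e)$.

*Choice of the shift.* Take $s$ uniformly at random. For $1\le D\le M$, the link $e$ leaves a cell of side $D$ with probability at most $2\ell_e/D$, and it leaves at most two such cells. The contributions to the expectation of $\mathrm{err}(e)$ are as follows.

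- Cells for which $e$ is long contribute at most $\sum_{D\le C\ell_e}2D/C^2\le4\ell_e/C$.
- Cells for which $e$ is short contribute at most $\sum_{C\ell_e<D\le M}(4\ell_e/D)(\ell_e+D/m)\le12\ell_e/C$.
- If $e$ is kept, then $\Delta(e)\le\ell_e/C$.
- If $e$ is omitted, it leaves a cell of side greater than $C\ell_e/2$. This has probability at most $8/C$ and contributes at most $8\ell_e/C$.

Thus $\mathbb E\,\mathrm{err}(e)\le25\ell_e/C$, and $\mathbb E\,\Phi_i\le650K_iL/C$. Some shift therefore satisfies $\sum_i\Phi_i/(K_iL)\le650q/C$. ∎

**Proof of Lemma 4.** We process the cells bottom-up and store partial sketches. At a leaf we list the allowed labels. At any other cell $Z$ we perform four kinds of operations:

1. Combine one stored partial sketch from each child.
2. For each bundle and each link in turn, choose its multiplicity in $X_Z$.
3. For each possible connector in turn, choose whether to use it.
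4. Choose the signatures of $Z$ and add the transport charges.

Partial sketches whose totals are too large are discarded.

During these operations, the *key* of a partial sketch consists of its totals, the signatures of the children, the current $\partial\hat X_Z$ and $|X_Z|$ for each bundle, and the set $U$ of nodes of $Z$ and its children that are present in its graph. After the last operation, the key retains only the totals, the signatures of $Z$, and the set $U$ of present nodes of $Z$. There are $O(\log n)$ candidate nodes for $U$. By Lemma 1 there are polynomially many keys.

Two partial sketches with the same key admit the same remaining choices and lead to the same totals. They can differ only in whether the result is connected. We handle this as in Bodlaender et al. (2015).

For a graph $\Gamma$ whose vertices include $U\cup\{*\}$, define a vector $\varphi(\Gamma)$ over $\mathbb F_2$, indexed by the subsets $S\subseteq U$. Its entry at $S$ is the parity of the number of vertex sets $W$ such that $*\notin W$, no edge leaves $W$, and $W\cap U=S$.

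Let $\Gamma$ be the graph of the partial sketch. Let $\Gamma'$ be the graph of the remaining choices, with $U\cup\{*\}$ added as vertices. The two graphs share exactly these vertices. If $\Gamma\cup\Gamma'$ has $c$ components, then it has $2^{c-1}$ vertex sets that avoid $*$ and that no edge leaves. Modulo 2, this number equals $\langle\varphi(\Gamma),\varphi(\Gamma')\rangle$. So the complete sketch is connected exactly when this inner product is 1.

After each choice, and for each key, we keep only partial sketches whose vectors form a basis of the span of those generated. At most $2^{|U|}$ remain, which is polynomial. The vectors are computed from the components of the graphs, and the basis by Gaussian elimination. If a discarded partial sketch has inner product 1 with some completion, then by linearity so does a retained one with the same key. Hence no attainable vector of totals is lost. ∎

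**Proof of Proposition 1.** Choose $C$ with $650q/C\le\delta/(6\lambda)$. A sketch has polynomially many terms, so we can choose the rounding unit such that each total is overestimated by at most $\delta L/(8\lambda)$. Run Lemma 4 for all shifts, and decode every output by Lemma 2.

Consider a solution as in the statement. For each site labeled $i$, designate one visit by bundle $i$. Delete cycles between consecutive designated visits or walk ends. This leaves at most $N$ links per bundle and increases no weight. Lemma 3 gives a connected sketch, and Lemma 4 finds one with the same totals. After decoding, each weight of bundle $i$ exceeds the original by at most

$$\frac{\delta L}{8\lambda}+3\lambda\Big(\frac{\delta K_iL}{6\lambda}+\frac{\delta L}{8\lambda}\Big)\le\delta K_iL.\qquad∎$$

**Proof of Lemma 5.** Round all coordinates to multiples of $\sigma/J$. This changes each sum by $O(\sigma)$, and norms remain $O(\sigma)$. Divide the rows into consecutive blocks of at most $b=\lceil J^{2/3}\rceil$ rows, using $O(J^{1/3})$ blocks.

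Within a block, let $S_v$ be the sum received by vehicle $v$. Exchange two vectors of one row whenever this decreases $\sum_v\|S_v\|_2^2$. This potential is a polynomially bounded integer multiple of $(\sigma/J)^2$, so the process ends in polynomial time.

At the end, consider vehicles $v$ and $w$, and let $e_j$ be the difference of their vectors in row $j$. No exchange helps, so $\langle S_v-S_w,e_j\rangle\le\|e_j\|_2^2$. Summing over the block gives $\|S_v-S_w\|_2^2=O(b\sigma^2)$.

An interval consists of $O(J^{1/3})$ whole blocks and at most $2b$ further rows. Its deviation from the mean is therefore $O(\sigma J^{1/3}\sqrt b+\sigma b)=O(\sigma J^{2/3})$. ∎

**Proof of Proposition 2.** Let $\gamma$ be a small constant with $\gamma^{-1/24}$ an integer. Put $\zeta=\gamma^{1/6}$ and $\xi=\gamma^{1/12}$. The constants in $O(\cdot)$ and $\Omega(\cdot)$ depend on $k,h,\lambda,\theta,\eta$ but not on $\gamma$. To *guess* means to try polynomially many possibilities. Guesses for which the construction fails are discarded.

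By Assumption 2, $c(t')-c(t)\le c(t')\big(1-(t/t')^\theta\big)\le c(t')\,\theta(t'-t)/t$ for $t\le t'$. With $\Lambda=\lambda\theta/\eta$, Assumption 3 then gives

$$c_r^{uv}(t')\le c_r^{uv}(t)+\Lambda|uv|\,\frac{t'-t}{T}\qquad(\max(t_0,\eta T)\le t\le t'). \tag{3}$$

*Step 1: segments and classes.* Consider the steps of a route of $P$ after its opening, if it has one. The *size* of a step is

$$\frac{\text{its length}}{L}+\frac{\text{its demand}}{Q}+\frac{\text{time from its start to the start of the next step, or to the return}}{T}.$$

The sizes sum to at most 3. Scan the route and cut it into *segments*. A step of size greater than $\gamma$ is a segment by itself, called a *big link* or a *big service*. The other segments are maximal *runs* of total size at most $\gamma$. Two consecutive segments have total size greater than $\gamma$, so there are $R=O(1/\gamma)$ segments.

For each route, record:

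- the kind, first and last site, start time, $k$ costs, service time and demand of each segment;
- the return time;
- whether there is an opening and, if so, its $k$ costs.

Round coordinates and costs up to multiples of $\gamma^2L$, times up to multiples of $\gamma^2T$, and demands up to multiples of $\gamma^2Q$. Routes with equal rounded records form a *class*. The number of possible classes is a constant. Routes within a class may be matched to new routes arbitrarily.

For each class, guess its number of routes, which we again call $K$. For one member, the *model route*, guess its opening and the sites $z_0,\dots,z_R$ such that segment $j$ leads from $z_{j-1}$ to $z_j$.

Let $t_j$ be the recorded start time of segment $j$, let $t_{R+1}$ be the recorded return time, and put $\tau_j=t_j+\gamma T$. In every member of the class, every step of segment $j$ starts in $[\tau_j-2\gamma T,\tau_j]$.

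*Step 2: the bundle problem.* Guess the largest service time $s^*$ and the largest profits $p_i^*$ among the customers served by $P$. Customers with larger values may not be served. Delete the sites farther than $L$ from $o$. The remaining sites lie in a half-open square of side $3L$.

For each class and each run $j$, create a bundle of $K$ walks from $z_{j-1}$ to $z_j$, with weights $c_r^{uv}(\tau_j)$. Its label is allowed at $v$ if

$$|vz_{j-1}|\le2\gamma L,\qquad s_v\le\gamma T,\qquad d_v\le\gamma Q,\qquad a_v\le\tau_j\le b_v+2\gamma T.$$

For each big service $j$, create a label without a bundle. It is allowed at $v$ if $|vz_{j-1}|\le\gamma^2L$, if $s_v$ and $d_v$ round to the recorded values, and if the same window condition holds. A further label, "not served", is allowed at the optional customers. It is the only label of the depot and of transit points.

For each service label, the score counts its customers and sums the following quantities, each rounded down per customer:

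- service times, once in units of $\gamma^2T/n$ and once in units of $\gamma s^*/n$;
- demands, in units of $\gamma^2Q/n$;
- profits of type $i$, in units of $\gamma p_i^*/n$.

A quantity whose unit is zero is omitted.

The plan $P$ yields a solution of this problem. Extend each run by at most two links of length at most $\gamma^2L$, so that it leads from $z_{j-1}$ to $z_j$. By (3), the weights of the extended run exceed its recorded costs by $O(\gamma^2)L$.

Apply Proposition 1 with side $3L$ and $\delta=\gamma^2/3$, and consider the listed solution that corresponds to $P$. In each bundle, the mean weights, service time and demand of the $K$ walks exceed the recorded values by at most $O(\gamma^2)$ times $L$, $T$ and $Q$, respectively. Each big service label has exactly $K$ customers. Each profit is at least $\pi_i(P)-\gamma p_i^*\ge(1-\gamma)\pi_i(P)$, which gives (d).

*Step 3: cutting the walks.* Fix a bundle, and serve each customer with its label at one visit. The *vector* of a walk lists its $k$ weights divided by $L$, its service time divided by $T$, and its demand divided by $Q$. Its *mass* is the sum of these entries. The mean mass is $O(\gamma)$.

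All services and both ends of a walk lie within $2\gamma L$ of $z_{j-1}$. If the stretch between two consecutive such points is longer than $4\lambda\gamma L$, replace it by the direct link. By Assumption 3, no weight increases. Each stretch, together with the service that follows it, now has mass $O(\gamma)$.

Follow each walk, and cut it after a service whenever the mass since the last cut has reached $\gamma/\zeta$. There are $O(\zeta K)\le K$ cuts in the bundle. At a cut at $v$, insert the links $(v,z_{j-1})$ and $(z_{j-1},v)$.

We obtain $K$ walks from $z_{j-1}$ to $z_j$ and at most $K$ closed walks at $z_{j-1}$. Add empty closed walks until there are exactly $K$. Each of these $2K$ walks has mass $O(\gamma/\zeta)$. The total mass has grown by $O(\zeta\gamma K)$.

*Step 4: forming routes.* For each class, apply Lemma 5 with two rows per run, one for the closed walks and one for the others. The deviation over any interval of rows is $O((\gamma/\zeta)\gamma^{-2/3})=O(\zeta)$.

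Each vehicle of the class performs the opening of the model route, if there is one, and then *parts* $1,\dots,R$:

- for a run, its closed walk and then its walk to $z_j$;
- for a big link, the link $(z_{j-1},z_j)$;
- for a big service, a trip from $z_{j-1}$ to one of the $K$ labeled customers and back, with a different customer for each vehicle.

The links of a big service trip are called *safe*. A safe link has *nominal cost* $\lambda|uv|$, which is an upper bound at all times. Any other link of part $j$ has nominal cost $c_r^{uv}(\tau_j)$. By (3), the nominal costs of all big links together exceed their recorded costs by $O(\gamma)L$.

Summing the errors above over the $O(1/\gamma)$ parts gives the following property.

> (∗) For each vehicle and each interval of parts, the nominal costs, service time and demand exceed the sums of the recorded values by at most $O(\zeta)$ times $L$, $T$ and $Q$, respectively.

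In particular, loads are at most $(1+O(\zeta))Q$.

*Step 5: exact capacity for unit demands.* The score preserves the number of customers of each class, so the mean load $\bar\mu$ of a class is at most $Q$. By Lemma 5, the load of a vehicle over any interval of parts is within $O(\zeta)Q$ of the mean for that interval.

Suppose that some load in the class exceeds $Q$. Then $Q=\Omega(1/\zeta)$ and $\bar\mu\ge Q/2$. Group the segments greedily into $O(1/\xi)$ intervals, each of which has size at most $\xi$ in the model route or is a single big segment. Some interval $I$ has mean load $\mu=\Omega(\xi Q)=\Omega(1/\xi)$. This exceeds one, so $I$ is not a single big segment. The algorithm guesses $I$.

Since $\zeta Q=O(\xi)\mu$, every vehicle serves between $\mu/2$ and $2\mu$ customers in $I$. Choose target loads in $\{\lfloor\bar\mu\rfloor,\lceil\bar\mu\rceil\}$ with the correct sum. To meet its target, a vehicle needs $\mu\pm O(\zeta)Q$ customers in $I$, which lies between $1$ and $2\mu$.

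List the customers of $I$ vehicle by vehicle, and divide the list into consecutive blocks of the required sizes. A block meets the old lists of at most six vehicles. In place of its own parts in $I$, a vehicle follows the walks of those vehicles through $I$ and serves only its block. Between two such walks it takes the direct link from the last site of $I$ back to the first.

By (∗), this new walk has length $O(\xi)L$ and service time $O(\xi)T$. Declare all its links safe, and treat it as one part whose time $\tau$ is the last $\tau_j$ in $I$. The times $\tau_j$ in $I$ differ by $O(\xi)T$. So (∗) remains true with $\xi$ in place of $\zeta$, and every customer of a part with time $\tau$ satisfies $a_v\le\tau\le b_v+O(\xi)T$. This proves (c).

*Step 6: the timetable.* First use nominal travel times. Begin part $j$ at the later of $\tau_j$ and the end of the preceding part, and do not wait inside a part. An opening ends before $\tau_1$, because it is the opening of the model route.

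For $j'<j$, the recorded travel and service times of segments $j',\dots,j-1$ sum to at most $\tau_j-\tau_{j'}+O(\gamma)T$. Here we use $L\le T$. Apply (∗) starting from the last part $j'$ that began exactly at $\tau_{j'}$. It follows that part $j$ begins by $\tau_j+O(\xi)T$, and that the route ends by $t_{R+1}+O(\xi)T$. Every service and every non-safe link starts within $O(\xi)T$ of the beginning of its part.

Call a class *brief* if it has no opening and $t_{R+1}-t_1\le\sqrt\xi\,T$. In a brief class, remove all waiting by postponing each step by the total waiting that follows it. This postponement is $O(\sqrt\xi)T$.

Now every service and every non-safe link of part $j$ starts in $[\tau_j,\tau_j+\psi T]$. Here $\psi=O(\sqrt\xi)$ in brief classes and $\psi=O(\xi)$ in all others.

To obtain the true timetable, number the steps after the opening, and let $\ell_i$ be the length of step $i$. Postpone step $i$ by $\omega_i$, where

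$$\omega_1=0,\qquad \omega_{i+1}=\omega_i+\Lambda\ell_i(\psi+\omega_i/T).$$

By (3), each true cost of step $i$ is at most its nominal cost plus $\omega_{i+1}-\omega_i$. In particular, each step ends before the next one starts. The route has length $O(L)$ and $L\le T$, so

$$\psi+\omega_i/T\le\psi\exp\Big(\Lambda\sum_j\ell_j/T\Big)=O(\psi).$$

Hence all $\omega_i$ are $O(\psi)L$. Together with (∗) and the window conditions on the labels, this gives (a) and (b) with error $O(\sqrt\xi)$.

It remains to prove (e). In a class that is not brief, the new duration is at most $t_{R+1}-t_1+O(\xi)T$. This is $1+O(\sqrt\xi)$ times the duration of the partner. In a brief class, the new duration is at most the route's own service time, plus the travel time of its partner, plus $O(\sqrt\xi)L$. By the score, the total service time in brief classes exceeds that of $P$ in these classes by at most $\gamma s^*\le\gamma f_0(P)$. Summing over the routes gives (e) with error $O(\sqrt\xi)$.

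Taking $\gamma$ small enough completes the proof. ∎

**Proof of Theorem 1.** Let $P$ be feasible, with total length $\ell(P)$. Note that $\ell(P)\le f_r(P)$ for $0\le r\le k$.

*Splitting a route.* A route can be split in two between consecutive steps at a site $u\neq o$, without changing the time of any step.

The first route returns by a fastest path. By FIFO it arrives no later than the original route did, and it takes at most $\lambda|u|$.

The second route must be at $u$ at the time $t$ of its first original step. If $t-\lambda|u|\ge t_0$, it leaves at that time on the direct link. Otherwise it leaves at $t_0$ on a fastest path, which arrives by time $t$ because the original route did.

Both routes are feasible. Each added path has length at most $\lambda|u|$, and each $f_r$ grows by at most $2\lambda^2|u|$. Splitting at $o$ is free.

*Rings.* Let $G=\lceil60\lambda^2/\epsilon\rceil$, and take $x$ uniformly in $[0,G)$. Place customer $v$ in ring $\lfloor(\log_2|v|+x)/G\rfloor$. Ring $j$ consists of the radii in $[r_j,2^Gr_j)$, where $r_j=2^{Gj-x}$.

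A link between customers $u$ and $v$ with $|u|\le|v|$ joins different rings with probability at most

$$\frac{\log_2(|v|/|u|)}{G}\le\frac{2|uv|}{G|u|}.$$

So for some $x$, the inner radii $|u|$ of all such links of $P$ sum to at most $2\ell(P)/G$. Every partition that occurs also arises with some customer exactly on the inner boundary of its ring. It therefore suffices to try $n$ choices, in which all $r_j$ are rational.

Assign each link to the ring of its outer end, and each service to the ring of its customer. Split the routes between consecutive steps that belong to different rings. Each split away from $o$ occurs at the inner end of a link that joins different rings, and each such link accounts for at most one split.

Within ring $j$, split again whenever the length of the original links since the last split reaches $G2^Gr_j$. Discard routes that serve nobody.

The two rounds of splits add at most $4\lambda^2\ell(P)/G$ and $2\lambda^2\ell(P)/G$ to each $f_r$. So each $f_r$ grows by a factor of at most $1+\epsilon/10$. We obtain feasible plans $P_j$ for the individual rings. Each route of $P_j$ has length at least $2r_j$ and at most $L_j=(G+2+2\lambda)2^Gr_j$.

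*Solving the rings.* The routes of $P_j$ are $(B,\min(L_j,B),1/\rho)$-regular and need no opening. Apply Proposition 2 to each nonempty ring, with the other customers as transit points. Use a constant precision $\epsilon'$ such that

$$\epsilon'\le\frac{\epsilon}{10\rho}\qquad\text{and}\qquad\epsilon'L_j\le\frac{\epsilon r_j}{5}.$$

Include the empty plan if the ring has no mandatory customer, and retain only $\epsilon$-feasible plans.

The plan that corresponds to $P_j$ is retained, since $\epsilon'B\le\epsilon t_0\le\epsilon b_v$. If $P_j$ has $K_j$ routes, then $\epsilon'K_jL_j\le(\epsilon/10)\ell(P_j)$. Hence each $f_r$ of this plan is at most $(1+\epsilon/5)f_r(P_j)$, and each profit is at least $(1-\epsilon/10)\pi_i(P_j)$.

*Combining the rings.* Add the at most $n$ rings one at a time. After each addition, keep one plan per box of a geometric grid of ratio $1+\epsilon/(10n)$ in the objective space, with a separate interval for the value zero. There are polynomially many boxes. The rings have disjoint customers, so every retained plan can be extended by every plan of the next ring. Trimming loses a factor of at most $1+\epsilon/5$ in total.

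Finally, $(1+\epsilon/10)(1+\epsilon/5)^2\le1+\epsilon$ and $(1-\epsilon/10)/(1+\epsilon/5)\ge1-\epsilon$. ∎

**Proof of Theorem 2.** Discard the routes of $P$ that serve nobody. In both cases we retain only the $\epsilon$-feasible outputs.

Under (i), all routes are $(B,B,1/\rho)$-regular, and $B\le\rho t_0\le\rho T$. Proposition 2 with precision $\epsilon/\rho$ gives the claim.

Under (ii), guess a power of two $\tilde T$ with $T\le\tilde T<2T$, and put $\eta=\epsilon/(20\lambda)$. Consider a route with some link that starts before $\eta\tilde T$, and let $(u,v)$ be the last such link. The steps before it form the *early part*, which has length at most $\eta\tilde T$.

Replace the early part and this link by the opening that ends with $(u,v)$. By FIFO, the vehicle reaches $u$ and $v$ no later than before. The fastest path to $u$ has length at most $\eta\tilde T$. The costs $c_2,\dots,c_k$ of $(u,v)$ do not increase, and its travel time increases by at most $\eta\tilde T$. If $v$ was served next, before time $\eta\tilde T$, serve it at time $\eta\tilde T$ instead. All later steps keep their times.

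After the return, and not before $\eta\tilde T$, repeat the early part, serve its customers and take the direct link to $o$. This addition has length at most $2\eta\tilde T$. It respects all opening times, since these services are now later than before.

Each cost of the route has grown by at most $4\lambda\eta\tilde T\le0.4\epsilon T$. The route returns by $T+3\lambda\eta\tilde T\le(1+0.3\epsilon)T$. All routes are now $(2\tilde T,2\tilde T,\eta/2)$-regular. Proposition 2 with precision $\epsilon/10$ adds at most $0.4\epsilon T$ to each cost and each return time. ∎

**Proof of Corollary 1.** Replace $c(t)$ by $c(t_0+t)$ and start at time zero. Assumption 2 is preserved, because $(t_0+\alpha t)/(t_0+t)\le\alpha$.

By FIFO and the monotonicity of $c_2,\dots,c_k$, removing waiting and cycles between consecutive services worsens none of the objectives of the corollary. So it suffices to cover plans without either. Their makespan $T$ is at most $\lambda(n+1)^2$ times the diameter of the sites, which serves as $B$.

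In such a plan, the last route to return has length at least $T/\lambda$. Hence the largest route cost of each type is at least $T/\lambda$. Apply Theorem 2(ii) with precision $\epsilon/\lambda$, and keep the plans that respect the fleet size. Loads are at most $Q$, and there is no other constraint to violate. ∎

## References

Adamaszek, A., A. Czumaj, A. Lingas. 2010. PTAS for $k$-tour cover problem on the plane for moderately large values of $k$. *International Journal of Foundations of Computer Science* **21** 893–904.

Adamo, T., M. Gendreau, G. Ghiani, E. Guerriero. 2024. A review of recent advances in time-dependent vehicle routing. *European Journal of Operational Research* **319**.

Arora, S. 1998. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *Journal of the ACM* **45** 753–782.

Blauth, J., S. Held, D. Müller, N. Schlomberg, V. Traub, T. Tröbst, J. Vygen. 2022. Vehicle routing with time-dependent travel times: Theory, practice, and benchmarks. arXiv:2205.00889.

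Bodlaender, H. L., M. Cygan, S. Kratsch, J. Nederlof. 2015. Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth. *Information and Computation* **243** 86–111.

Dabia, S., S. Ropke, T. Van Woensel, T. de Kok. 2013. Branch and price for the time-dependent vehicle routing problem with time windows. *Transportation Science* **47** 380–396.

Dabia, S., E.-G. Talbi, T. Van Woensel, T. de Kok. 2011. Approximating multi-objective time-dependent optimization problems. Beta Working Paper 362, Eindhoven University of Technology.

Das, A., C. Mathieu. 2015. A quasipolynomial time approximation scheme for Euclidean capacitated vehicle routing. *Algorithmica* **73** 115–142.

Fomin, F. V., A. Lingas. 2002. Approximation algorithms for time-dependent orienteering. *Information Processing Letters* **83** 57–62.

Hansknecht, C., I. Joormann, S. Stiller. 2018. Cuts, primal heuristics, and learning to branch for the time-dependent traveling salesman problem. arXiv:1805.01415.

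Ichoua, S., M. Gendreau, J.-Y. Potvin. 2003. Vehicle dispatching with time-dependent travel times. *European Journal of Operational Research* **144** 379–396.

Itai, A., C. H. Papadimitriou, J. L. Szwarcfiter. 1982. Hamilton paths in grid graphs. *SIAM Journal on Computing* **11** 676–686.

Khachay, M., Y. Ogorodnikov. 2018. Efficient PTAS for the Euclidean CVRP with time windows. *Analysis of Images, Social Networks and Texts*. Springer.

Malandraki, C., M. S. Daskin. 1992. Time dependent vehicle routing problems: Formulations, properties and heuristic algorithms. *Transportation Science* **26** 185–200.

Mitchell, J. S. B. 1999. Guillotine subdivisions approximate polygonal subdivisions. *SIAM Journal on Computing* **28** 1298–1309.

Monroe, M., D. M. Mount. 2021. A PTAS for the min-max Euclidean multiple TSP. arXiv:2112.04325.

Papadimitriou, C. H., M. Yannakakis. 1993. The traveling salesman problem with distances one and two. *Mathematics of Operations Research* **18** 1–11.

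Papadimitriou, C. H., M. Yannakakis. 2000. On the approximability of trade-offs and optimal access of web sources. *IEEE Symposium on Foundations of Computer Science* 86–92.

Rascoussier, F., R. Billot, L. Fahed, C. Solnon. 2026. KAYROS: An anytime and exact solver for the time-dependent vehicle routing problem with time windows. arXiv:2609.29597.

Ren, K., M. R. Salavatipour. 2024. Approximation schemes for orienteering and deadline TSP in doubling metrics. arXiv:2405.00818.

Sitters, R. 2021. Polynomial time approximation schemes for the traveling repairman and other minimum latency problems. *SIAM Journal on Computing* **50** 1580–1602.

Sitters, R. 2025. An $n^{O(\log\log n)}$ time approximation scheme for capacitated VRP in the Euclidean plane. arXiv:2507.15549.
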